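# Generable Set Expansion with Composite Pass/Fail Verifiers: Random Cutoffs and a Quadratic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Generable set expansion uses a verifier to make a generative model cover valid designs far outside its training data. The guarantee that introduced this framework treats the verifier as one noisy score. We study deterministic verifiers that run $m$ hidden tests and return a single bit. Each test thresholds a linear function of a known $D$-dimensional representation of $[0,1]^d$, assumed only to be Lipschitz and piecewise smooth. The goal is to cover the region reachable from one seed that passes every test with a margin.

With worst-case cutoffs, this can take $2^{\Omega(m)}$ verifier calls. We prove that a small independent random perturbation of the $m$ cutoffs removes the barrier, even though the representation and all test weights remain adversarial. Then $\tilde O(mD^2(d^2+1/\varepsilon))$ calls give a generator that is $(1-\varepsilon)$-valid and covers a $1-\varepsilon$ fraction of the reachable region. No isoperimetry or bound on path length is needed. For $d=2$ and constant accuracy, the rate $mD^2$ is optimal up to a logarithm, although the verifier has only $m(D+1)$ parameters. We also characterize the Boolean rules for combining tests under which the seed's whole valid component can be covered with polynomially many calls. All bounds count verifier calls; the algorithm is not computationally efficient.

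| Cutoffs | Rule combining the tests | Verifier calls | Result |
|---|---|---|---|
| Worst case | Conjunction | $2^{\Omega(m)}$, with $D=m+1$ | Theorem 5.2 |
| Random | Every test has a veto | $O(mD^2(d^2+1/\varepsilon)\Lambda)$ | Theorems 4.1, 5.3 |
| Random | Conjunction | $\Omega(mD^2)$, for $m\ge4$, $D\ge20$ | Theorem 5.1 |
| Random | Some relevant test has no veto | Exponential in $\Lambda$, with $D=5$ | Theorem 5.3 |

*Table 1: The cost of covering the seed's valid component. The logarithmic factor $\Lambda$ is defined in Section 4. The lower bounds use $d=2$ and $\varepsilon=1/10$.*

## 1 Introduction

De Santi et al. [1] proposed to judge a generative model by its *generable set*, the region where its density exceeds a given level. Their method, ActFlow, enlarges this set by training on self-generated designs that a black-box verifier accepts. They prove that it covers everything reachable from an initial valid set in $H$ local steps. The proof assumes a sampling oracle, an energy-based model of training, and labels drawn from a logistic model of a single score.

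**A Gap Between the Verifiers Analyzed and the Verifiers Used.** The number of calls in that guarantee is at least linear in $H$, and it diverges as the labels become deterministic. The experiments of [1], however, use deterministic verifiers, and the molecular one combines several separate checks.

Combining checks creates a problem of attribution. A rejection does not say which test failed. Even after locating many points on the boundary of the valid set, the learner does not know which points belong to the same test. Local probing need not help, because a piecewise smooth representation may expose only a few feature directions near each design. This leads to our question:

> *How many one-bit verdicts are needed to expand from a valid design to the region reachable from it, when validity is decided by many hidden tests?*

**Our contributions.** We study tests that are linear in a known Lipschitz, piecewise smooth representation, starting from a seed with a positive margin.

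- We show that the worst case is exponential in the number of tests, and that independent random cutoffs make the number of calls polynomial. The size of the perturbation enters only through its logarithm.
- We show that the resulting dependence $mD^2$ is optimal up to a logarithm. The upper bound rests on bilinear identities that every generic explanation of the observed boundary must satisfy.
- We prove a dichotomy over all Boolean rules, under random cutoffs. The seed's valid component can always be covered with polynomially many calls exactly when each relevant test can cause a rejection on its own.

## 2 From a Single Noisy Score to Composite Pass/Fail Verifiers

The design space is $\mathcal X=[0,1]^d$. The learner knows a representation $\phi:\mathcal X\to\mathbb R^D$, such as a hidden layer of a pre-trained model. Unmarked norms are Euclidean, and topological notions are relative to $\mathcal X$.

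**Assumption 2.1 (Representation).** For some $L\ge2$, we have $\|\phi\|\le1$ and $\|\phi(x)-\phi(x')\|\le L\|x-x'\|_\infty$. Along each axis-parallel line, $\phi$ is $C^2$ with $\|\phi''\|\le L$ outside at most $L$ breakpoints. The two ends of the line count as breakpoints.

Networks with ReLU or smooth activations satisfy this after rescaling. The image $\phi(\mathcal X)$ need not be convex, and $\phi$ need not be injective or analytic.

### 2.1 Composite Verifiers

The unknown parameter is $\theta=(w_j,b_j)_{j\le m}$, with weights $\|w_j\|\le1$ and cutoffs $|b_j|\le1$. Test $j$ passes at $x$ when its score
$$g_j(x)=\langle w_j,\phi(x)\rangle-b_j$$
is positive. A known rule $F:\{0,1\}^m\to\{0,1\}$ with $F(\mathbf 1)=1$ combines the outcomes:
$$v(x)=F\big(\mathbb 1[g_1(x)>0],\dots,\mathbb 1[g_m(x)>0]\big),\qquad \Omega^*=\{x:v(x)=1\}.$$
A verifier call returns $v(x)$ and nothing else. The main example is the conjunction, where all tests must pass.

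**Assumption 2.2 (Random cutoffs).** The representation, rule and weights are fixed arbitrarily. The cutoffs are then drawn independently, each with density at most $1/\sigma$ on $[-1,1]$.

This is a smoothed analysis [3] in which only $m$ numbers are perturbed. The learner needs to know $\sigma$, but not the densities.

### 2.2 Expansion over the Reachable Region

The learner receives a *seed* $x_0$ with a known margin $\rho$, meaning that $g_j(x_0)\ge\rho$ for all $j$. The seed may depend on $\theta$. The *reachable region* $R$ is the connected component of $x_0$ in $\{x:g_j(x)>0\text{ for all }j\}$.

Following [1], the generable set of a density $p$ at level $\tau$ is $\Omega_p^\tau=\{x:p(x)\ge\tau\}$.

**Definition 2.3 (Expansion).** A density $p$ is an *$\varepsilon$-expansion over* $S\subseteq\Omega^*$ if
$$\int_{\Omega^*}p\ge1-\varepsilon\qquad\text{and}\qquad \mathrm{Vol}(S\setminus\Omega_p^\tau)\le\varepsilon\,\mathrm{Vol}(S)\quad\text{for }\tau=\frac{1-\varepsilon}{\mathrm{Vol}(\Omega^*)}.$$

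This level is within a factor $1-\varepsilon$ of the uniform density on the entire valid space.

## 3 Algorithm: Optimistic Expansion over Regular Verifiers

**High-level Algorithm Summary.** The algorithm stores very short segments across which the verdict changes. It generates from everything that is reachable under some plausible explanation of these segments. Each rejection yields a new segment and refutes an explanation. Numerical parameters are given in Appendix A.

**Optimistic generation.** Partition $\mathcal X$ into small closed cubes, and fix a cube $Q_0$ containing $x_0$. The axis-parallel lines through cube centers are the *grid lines*. Each is divided into tiny *segments*, whose endpoints are *nodes*.

A cube is *clear* for a parameter $\hat\theta$ if all scores of $\hat\theta$ are at least $\gamma$ on it. Let $G(\hat\theta)$ be the union of all chains of face-adjacent clear cubes that start at $Q_0$.

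We consider only *regular* parameters (Definition A.1). Informally, a parameter is regular if every linear dependence among the features of its boundary points survives, to first order, a change in any one cutoff. Regularity does not depend on the observed verdicts.

> **Algorithm 1.** Verify the center of $Q_0$. For $t=1,2,\dots$:
>
> 1. Let $\Theta_t$ be the set of regular parameters for which some score vanishes on each of the segments $I_1,\dots,I_{t-1}$. The score may differ between segments.
> 2. Set $G_t=\bigcup_{\hat\theta\in\Theta_t}G(\hat\theta)$.
> 3. Verify the centers of $M$ independent uniformly chosen cubes of $G_t$. If all are valid, return the uniform density on $G_t$.
> 4. Otherwise take a rejected center, and $\theta_t\in\Theta_t$ such that $G(\theta_t)$ contains it. Join the center of $Q_0$ to it through the centers of a chain of $\theta_t$-clear cubes.
> 5. Locate a segment $I_t$ of this path whose endpoints have different verdicts.

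**Locating a boundary segment.** Step 5 uses halving [4] in the manner of generalized binary search [5]. Keep a *committee* consisting of those members of a fixed finite net $\mathcal N$ of parameters that agree with all verdicts so far.

The majority vote is "valid" at the start of the path and "invalid" at its end. Hence it differs at two adjacent nodes. Verify both. If both votes were right, return their segment. Otherwise the committee has lost at least half its members, and we repeat.

**Model update.** Sampling the returned density requires no verifier calls, so it provides unlimited training data for a flow. A model within total variation $\varepsilon'$ of it loses at most $\varepsilon'$ in validity. That model also has at least half the density on all but a $2\varepsilon'$ fraction of $G_t$. We do not analyze the training itself.

## 4 Guarantees for Expansion from Pass/Fail Feedback

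For $\sigma,\rho,\varepsilon,\delta\in(0,1)$, write
$$\Lambda=\log\frac{2mDdL}{\sigma\rho\varepsilon\delta}.$$

**Theorem 4.1 (The generable set covers the reachable region).** Let Assumptions 2.1 and 2.2 hold, and let the seed have margin $\rho$. With probability at least $1-\delta$ over the cutoffs and its own randomness, Algorithm 1 returns an $\varepsilon$-expansion over $R$. It does so within $14m(D+1)^2$ rounds and
$$O\big(mD^2\,(d^2+1/\varepsilon)\,\Lambda\big)$$
verifier calls. The implied constant is absolute.

The region $R$ may contain exponentially long corridors and exponentially narrow bottlenecks. Its shape enters the bound only through $d$ and $\Lambda$.

The bound on rounds holds however the centers in Step 3 are chosen. This gives a guarantee for discovery whose cost is logarithmic in $1/\varepsilon$.

**Corollary 4.2 (Discovery of rare designs).** Under the same assumptions, let $Y:\mathcal X\to\mathbb R$ be a known reward that is $1$-Lipschitz in $\|\cdot\|_\infty$. With probability at least $1-\delta$, $O(mD^2d^2\Lambda)$ calls find a valid $x$ such that $Y(x)\ge Y(x')-\varepsilon$ for all but an $\varepsilon$ fraction of the points $x'\in R$.

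**Why random cutoffs help.** We give the idea in exact arithmetic; Appendices B–D contain the proof. Append a constant coordinate to the features, so that tests become linear forms. Consider observed boundary points of one true test $u$, with features $z_i$ and derivatives $z_i'$ along their segments. A candidate parameter attributes point $i$ to one of its own tests, $\hat u_{j_i}$.

The $z_i$ lie in a hyperplane. If the candidate is regular, they remain in one to first order when its cutoff $j$ moves. Differentiating gives a vector $h_j$ with
$$\langle h_j,z_i\rangle=\mathbb 1[j_i=j]\,\frac{\langle u,z_i'\rangle}{\langle\hat u_j,z_i'\rangle}.$$
So every observed pair $(z,z')$ satisfies
$$\langle h_j,z\rangle\langle\hat u_j,z\rangle=0\ \text{ for all }j,\qquad \sum_j\langle h_j,z\rangle\langle\hat u_j,z'\rangle=\langle u,z'\rangle .$$
The attributions $j_i$ no longer appear, and both identities are linear in $(zz^\top,zz'^\top)$.

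Now take a new boundary point of $u$ at which all candidate scores are positive. There the identities would force $\langle u,z'\rangle=0$, which fails at generic cutoffs. The new point must therefore enlarge a span in dimension $2(D+1)^2$. This can happen only $O(D^2)$ times per true test.

## 5 Limits of Expansion: Optimality and a Dichotomy

In this section $d=2$ and $\varepsilon=1/10$. An algorithm must succeed with probability at least $2/3$ on each instance. It may be randomized and may query any design. Proofs are in Appendix E.

**Theorem 5.1 (The quadratic law is tight).** For all $m\ge4$ and $D\ge20$, there is a family of conjunctions satisfying Assumptions 2.1 and 2.2, with $L,1/\sigma,1/\rho\le\mathrm{poly}(m,D)$, on which $\varepsilon$-expansion over $R$ requires $\Omega(mD^2)$ calls.

On this family, Theorem 4.1 gives $O(mD^2\log(mD))$.

**Theorem 5.2 (Worst-case cutoffs are exponentially hard).** For all $m\ge2$, there is a family of conjunctions with deterministic cutoffs, satisfying Assumption 2.1 with $D=m+1$, $\log L=O(m)$ and $1/\rho\le\mathrm{poly}(m)$, on which $\varepsilon$-expansion over $R$ requires at least $2^{m-1}/40-1$ calls.

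Perturbing these cutoffs with $\sigma=2^{-\Theta(m)}$ lowers the cost to $O(m^4)$.

For general $F$, the valid set may continue past the boundary of $R$. Let $R^\sharp\supseteq R$ be the component of $x_0$ in the interior of $\Omega^*$. Test $j$ has a *veto* if $F(\mathbf 1-e_j)=0$, that is, if failing this test alone causes rejection.

**Theorem 5.3 (Dichotomy).** Let $F$ depend on all its inputs, with $F(\mathbf 1)=1$.

1. If every test has a veto, then under Assumptions 2.1 and 2.2 we have $R^\sharp=R$ almost surely. Thus Theorem 4.1 covers $R^\sharp$.
2. Otherwise, for each integer $\nu\ge2$, there is a family with rule $F$ satisfying both assumptions, with $D=5$, constant $\rho$ and $L,1/\sigma\le\mathrm{poly}(\nu)$, on which $\varepsilon$-expansion over $R^\sharp$ requires at least $\nu/3-1$ calls. Thus no bound polynomial in $m,D,d,\Lambda$ is possible.

## 6 Related Work

**Generative modeling with a verifier.** The generable set and the reachability objective come from [1]. That analysis allows kernel scores and label noise, so our theorem does not contain it. Ours handles many deterministic tests, has no horizon parameter, and guarantees validity $1-\varepsilon$. The earlier method [2] uses a known differentiable verifier. Hanneke et al. [6, 7] learn from positive samples and validity queries. Their coverage is measured under the sampled distribution, whereas ours extends beyond it.

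**Learning halfspaces from queries.** Searching for boundary points to learn intersections of halfspaces goes back to Baum [8] and Kwek and Pitt [9]. These methods synthesize queries in the space where the tests are linear. Coleman et al. [10] analyze growth from seeds for one halfspace on a convex feature domain. Our queries are confined to $\phi(\mathcal X)$, and restricted query sets are a known source of hardness [11]. The trial-and-error model [12] also hides the constraints, but its oracle names a violated one.

**Safe exploration and nonconvex sampling.** Reachable sets and their optimistic estimates are standard in safe exploration with real-valued feedback [13, 14]. Vempala and Wibisono [15] sample nonconvex bodies efficiently, given isoperimetry, a volume growth condition and a warm start. We instead assume structure in the verifier and bound only the calls.

**Proof techniques.** Counting failures of optimism by a dimension follows the eluder argument [16]. Lemma B.1 is a quantitative Sard-type estimate in the spirit of Yomdin [17]. It quantifies the classical fact that the derivative of a constant-rank matrix curve maps the kernel into the range. We also use Helly's theorem and the pigeonhole proof of Siegel's lemma. To our knowledge, the bilinear identities, the rate $mD^2$ and the dichotomy are new.

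## 7 Conclusion

For tests that are linear in a known piecewise smooth representation, perturbing the cutoffs changes the worst-case verifier cost of expansion from exponential to $mD^2$, up to factors in $d$, $1/\varepsilon$ and $\Lambda$.

The result has several limitations. The algorithm searches exponentially large sets. The tests must be exactly linear in a fixed representation, and queries use polynomially many bits of precision. Discrete design spaces are not covered. We do not know the optimal dependence on $d$ or $\varepsilon$.

---

## Appendix A. Parameters and Regular Verifiers

Set
$$r=D+1,\qquad n=14r^2,\qquad T=mn,\qquad M=\Big\lceil\frac2\varepsilon\log\frac{8T}\delta\Big\rceil,$$
$$V=\Big(\frac{\rho}{2L}\Big)^d,\qquad q=\Big\lceil\frac{32mL}{\delta\sigma\varepsilon V^2}\Big\rceil,\qquad \gamma=\frac Lq .$$
The cubes have side $1/q$, so there are $N=dq^{d-1}$ grid lines. Set also
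$$\alpha=\frac{\delta\sigma}{24mNL^2},\qquad N_1=N\Big\lceil\frac{4L}\alpha\Big\rceil,\qquad A=\frac{12nL^2}{\alpha^3},\qquad B=\Big\lceil\frac{128\,m^2qA^4(mN_1)^{r+2}}{\sigma\delta}\Big\rceil .$$
Segments have length $\eta=1/(2qB^7)$. Every cube center is a node, and there are at most $N_2=2N/\eta$ nodes.

Let $\eta_0=\delta\sigma/(16mN_2)$. Choose $\mathcal N$ so that the scores of every parameter are uniformly within $\eta_0$ of those of some member. The usual volume bound allows $|\mathcal N|\le(9/\eta_0)^{mr}$. These definitions give
$$\log q=O(d\Lambda),\qquad \log(AN_1)=O(d^2\Lambda),\qquad \log B=O(Dd^2\Lambda),\qquad \log|\mathcal N|=O(mD^2d^2\Lambda).\tag{1}$$

Write $f_j=\langle w_j,\phi\rangle$, $\psi=(\phi,1)\in\mathbb R^r$ and $u_j=(w_j,-b_j)$, so that $g_j=\langle u_j,\psi\rangle$. A *crossing* of test $j$ is a point $x$ on a specified grid line with $g_j(x)=0$. Its feature is $z=\psi(x)$, and $z'$ denotes the derivative of $\psi$ along that line. We will use the bounds
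$$\|\psi\|,\ \|u_j\|,\ |g_j|\le2,\qquad \|z'\|,\ |\langle u_j,z'\rangle|\le L.$$

For a list of $k$ crossings of tests $j_1,\dots,j_k$, let $Z$ be the $k\times r$ matrix with rows $z_i$. Let $Z_j$ have row $z_i'/\langle u_j,z_i'\rangle$ when $j_i=j$, and a zero row otherwise. By implicit differentiation, $Z_j=\partial Z/\partial b_j$.

**Definition A.1 (Regular parameter).** A parameter is *regular* if both conditions hold.

- **(R1)** Every crossing of every test $j$ is at distance more than $\alpha$ from the breakpoints of its line, and satisfies $|\langle u_j,z'\rangle|\ge\alpha$.
- **(R2)** For every list of $k\le r+1$ crossings, every $j$, and all unit vectors $\lambda\in\mathbb R^k$ and $e\in\mathbb R^r$,
$$\|Z^\top\lambda\|\le B^{-5}\ \text{ and }\ \|Ze\|\le B^{-5}\quad\Longrightarrow\quad|\lambda^\top Z_je|\le B^{-2}.$$

## Appendix B. Random Cutoffs Are Regular

Let $\|\cdot\|_*$ denote the nuclear norm, which is dual to the operator norm.

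**Lemma B.1 (A Sard estimate for matrix curves).** Let $\omega,\zeta>0$ and $s=4\omega/\zeta$. Let $J$ be a closed interval of length at most $2$. Suppose $Z(b)$ is a $C^2$ matrix function on the closed $s$-neighborhood of $J$, with $\|Z'\|_*,\|Z''\|_*\le A$. Let $E$ be the set of $b\in J$ for which some unit vectors $\lambda,e$ satisfy
$$\|Z(b)^\top\lambda\|\le\omega,\qquad\|Z(b)e\|\le\omega,\qquad|\lambda^\top Z'(b)e|\ge\zeta .$$
Then $E$ has measure at most $16A\omega/\zeta^2$.

*Proof.* Let $f(b)=\|Z(b)\|_*$ and $\Delta(b)=f(b+s)+f(b-s)-2f(b)$. Taylor's formula gives
$$f(b+s)+f(b-s)\ge\|Z+sZ'\|_*+\|Z-sZ'\|_*-As^2,\tag{2}$$
with $Z,Z'$ evaluated at $b$. By the triangle inequality, $\Delta+As^2\ge0$ on $J$.

Now let $b\in E$, and choose the sign of $\lambda$ so that $\lambda^\top Z'e\ge\zeta$. Put $Z_0=(I-\lambda\lambda^\top)Z(I-ee^\top)$. The difference
$$Z-Z_0=\lambda\lambda^\top Z+(I-\lambda\lambda^\top)Zee^\top$$
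has nuclear norm at most $2\omega$.

Take a compact singular value decomposition $Z_0=U_1\Sigma U_2^\top$ and set $O=U_1U_2^\top$. Then $Oe=0$ and $O^\top\lambda=0$. Hence both matrices $O\pm\lambda e^\top$ have operator norm at most $1$, and
$$\langle O,Z\rangle=\|Z_0\|_*\ge f(b)-2\omega.$$
Testing the two norms in (2) against $O\pm\lambda e^\top$ yields
$$\Delta(b)+As^2\ge2s\zeta-4\omega=4\omega .$$

Finally, write $J=[a,c]$. Since $f$ is $A$-Lipschitz,
$$\int_J\Delta=\int_c^{c+s}\big(f(b)-f(b-s)\big)\,db-\int_a^{a+s}\big(f(b)-f(b-s)\big)\,db\le2As^2 .$$
Thus $4\omega|E|\le\int_J(\Delta+As^2)\le4As^2$, which is the claim. ∎

**Lemma B.2.** Under Assumptions 2.1 and 2.2, the true parameter is regular with probability at least $1-\delta/4$.

*Proof.* **Condition (R1).** Fix a test and a grid line. The points within $\alpha$ of a breakpoint have total length at most $2\alpha L$, so their image under $f_j$ has measure at most $2\alpha L^2$. The points with $|f_j'|<\alpha$ have an image of measure at most $\alpha$. Hence (R1) fails with probability at most $3mNL^2\alpha/\sigma=\delta/8$.

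**Condition (R2).** Divide each grid line into $\lceil4L/\alpha\rceil$ equal *tiles*. There are $N_1$ tiles, of length $\ell\in[\alpha/(5L),\alpha/(4L)]$. Call a tile *$j$-good* if the concentric interval of triple length contains no breakpoint and has $|f_j'|\ge\alpha/2$ throughout. This property does not depend on the cutoffs. Since $|f_j''|\le L$, (R1) places every crossing of test $j$ in a $j$-good tile.

For a $j$-good tile $I$, the function $f_j$ has a $C^2$ local inverse $x(b)$ on the $(\ell\alpha/2)$-neighborhood of $f_j(I)$. It satisfies $|x'|\le2/\alpha$ and $|x''|\le8L/\alpha^3$. So the first two derivatives of $b\mapsto\psi(x(b))$ have norm at most $12L^2/\alpha^3$.

Fix $j$ and a list of $k\le r+1$ pairs $(j_i,I_i)$, where $I_i$ is a $j_i$-good tile. Each $I_i$ contains at most one crossing of test $j_i$. We may assume that some $j_i$ equals $j$, since otherwise $Z_j=0$.

Condition on all cutoffs except $b_j$. The rows of $Z$ with $j_i\ne j$, if they exist, are now constant. The remaining rows all exist exactly when $b_j$ lies in the interval
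$$J=[-1,1]\cap\bigcap_{i:\,j_i=j}f_j(I_i).$$
The nuclear norm is at most the sum of the row norms, and $4B^{-3}\le\ell\alpha/2$. So Lemma B.1 applies with $\omega=B^{-5}$ and $\zeta=B^{-2}$. This list violates (R2) with probability at most $16A/(B\sigma)$.

There are at most $(mN_1)^{r+2}$ choices of $j$ and the list. By the definition of $B$, the total probability is at most $\delta/8$. ∎

## Appendix C. Core Analysis: The Number of Refuted Explanations

This appendix is deterministic.

**Lemma C.1 (Attributions are approximately linear).** Let $\hat\theta$ be regular, with tests $\hat u_j$. Take any finite list of its crossings, of tests $j_i$, with features $\hat z_i$ and derivatives $\hat z_i'$. Let $0<\|u\|\le2$, and suppose that $|\langle u,\hat z_i\rangle|\le LB^{-7}\|u\|$ for all $i$. Then for each $j$ there is $h_j\in\mathbb R^r$ with $\|h_j\|\le2AB^5$ and
$$\left|\langle h_j,\hat z_i\rangle-\mathbb 1[j_i=j]\,\frac{\langle u,\hat z_i'\rangle}{\langle\hat u_{j_i},\hat z_i'\rangle}\right|\le2B^{-2}\qquad\text{for all }i.\tag{3}$$

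*Proof.* For each $i$, the vectors satisfying the norm bound and the $i$-th inequality form a convex subset of $\mathbb R^r$. By Helly's theorem, finitely many such sets have a common point if every subfamily of at most $r+1$ does. So we may assume that the list has at most $r+1$ entries.

Let $e=u/\|u\|$. Then $\|Ze\|\le\sqrt{r+1}\,LB^{-7}\le B^{-5}$. Let $\Pi$ project onto the eigenspaces of $ZZ^\top$ with eigenvalue at most $B^{-10}$. Every unit vector $\lambda$ in the range of $\Pi$ has $\|Z^\top\lambda\|\le B^{-5}$. Condition (R2) therefore gives $\|\Pi Z_je\|\le B^{-2}$.

On the orthogonal complement, the singular values of $Z$ exceed $B^{-5}$. Also $\|Z_je\|\le A$ by (R1). Hence $(I-\Pi)Z_je=Zh$ for some $h$ with $\|h\|\le AB^5$. Take $h_j=\|u\|h$. ∎

**Theorem C.2 (Few refutations).** Let the true parameter satisfy (R1). Let $I_1,\dots,I_t$ be segments, each containing a crossing of a true test. Let $\theta_1,\dots,\theta_t$ be regular parameters such that, for every $k$:

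- $\theta_k$ has a crossing on each $I_i$ with $i<k$;
- all scores of $\theta_k$ are at least $\gamma$ on $I_k$.

Then $t<mn$.

*Proof.* Suppose that $t\ge mn$. Then $n$ of the segments contain crossings of the same true test $u$. Keep these segments and their parameters, and renumber them $1,\dots,n$ in order. Let $z_i,z_i'$ be the features and derivatives at the true crossings. Thus
$$\langle u,z_i\rangle=0,\qquad|\langle u,z_i'\rangle|\ge\alpha .$$

**Step 1: an approximate dependence.** Let $p=2r^2$, so that $n=7p$, and define
$$a_i=(z_iz_i^\top,\ z_iz_i'^\top)\in\mathbb R^p.$$
The entries of $a_i$ are at most $L$ in absolute value. The sums $\sum_i\beta_ia_i$ with $\beta\in\{0,\dots,B\}^n$ therefore lie in $[-nBL,nBL]^p$.

Divide this cube into $B^{7p}$ equal subcubes. There are $(B+1)^{7p}$ choices of $\beta$, so two give sums in the same subcube. Subtracting, we obtain integers $|\beta_i|\le B$, not all zero, with
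$$\Big\|\sum_i\beta_ia_i\Big\|\le2nL\sqrt p\,B^{-6}\le A^2B^{-6}.$$
Let $k$ be the last index with $\beta_k\ne0$. Since $|\beta_k|\ge1$, every linear functional $\Phi$ on $\mathbb R^p$ satisfies
$$|\Phi(a_k)|\le nB\max_{i<k}|\Phi(a_i)|+A^2B^{-6}\|\Phi\|,\tag{4}$$
where an empty maximum is zero.

**Step 2: identities from the candidate.** Let $\hat u_j$ be the tests of $\theta_k$. For each $i<k$, choose a crossing of $\theta_k$ on $I_i$. Call its test $j_i$, its feature $\hat z_i$ and its derivative $\hat z_i'$, and define $\hat a_i$ as above.

By (R1), $I_i$ contains no breakpoint. Hence
$$\|\hat z_i-z_i\|,\ \|\hat z_i'-z_i'\|\le LB^{-7},\qquad\|\hat a_i-a_i\|\le7L^2B^{-7}\le AB^{-7}.$$
In particular $|\langle u,\hat z_i\rangle|\le LB^{-7}\|u\|$, so Lemma C.1 supplies vectors $h_j$. If $k=1$, take $h_j=0$.

Writing $z^{(r)}$ for the last coordinate of $z$, which equals $1$ on features, define
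$$\Phi_j=\langle h_j,z\rangle\langle\hat u_j,z\rangle\quad(1\le j\le m),\qquad \Phi_0=\sum_{j=1}^m\langle h_j,z\rangle\langle\hat u_j,z'\rangle-z^{(r)}\langle u,z'\rangle .$$
These are linear functionals of $(zz^\top,zz'^\top)$, each of norm at most $5mAB^5$.

Fix $i<k$. If $j=j_i$, then $\Phi_j(\hat a_i)=0$, because $\langle\hat u_j,\hat z_i\rangle=0$. For the other $j\ge1$, inequality (3) gives $|\Phi_j(\hat a_i)|\le4B^{-2}$. Substituting (3) into $\Phi_0$ cancels the main term and leaves $|\Phi_0(\hat a_i)|\le2mLB^{-2}$. Passing from $\hat a_i$ to $a_i$ adds at most $5mA^2B^{-2}$. Thus
$$|\Phi_j(a_i)|\le6mA^2B^{-2}\qquad(0\le j\le m,\ i<k).$$

**Step 3: contradiction at the new segment.** By (4) and $n\le A$,
$$|\Phi_j(a_k)|\le\kappa:=11mA^3/B\qquad(0\le j\le m).$$
For $j\ge1$ we have $\langle\hat u_j,z_k\rangle\ge\gamma$, so $|\langle h_j,z_k\rangle|\le\kappa/\gamma$. The bound for $\Phi_0$, together with $L/\gamma=q$, now gives
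$$\alpha\le|\langle u,z_k'\rangle|\le\kappa+\frac{mL\kappa}\gamma\le\frac{22m^2qA^3}B<\frac1A\le\alpha ,$$
a contradiction. ∎

## Appendix D. From Few Refutations to Coverage and Validity

Let $R_s(x)$ be the component of $x$ in $\{g_j>s\text{ for all }j\}$. It is empty if $x$ is not in that set. Thus $R=R_0(x_0)$.

**Lemma D.1 (Small margins lose little volume).** With probability at least $1-\delta/4$, both statements hold.

1. The set $\{x:\min_j|g_j(x)|\le\gamma\}$ has volume at most $\varepsilon V/2$.
2. Every seed with margin $\rho$ satisfies $\mathrm{Vol}(R_{2\gamma}(x_0))\ge V$ and $\mathrm{Vol}(R\setminus R_{2\gamma}(x_0))\le\varepsilon\,\mathrm{Vol}(R)$.

*Proof.* The first volume has expectation at most $2m\gamma/\sigma$. By Markov's inequality, statement 1 fails with probability at most $\delta/8$.

Fix a set $S$ of at most $1/V$ points such that every design is within sup-distance $\rho/(2L)$ of $S$. For $x\in S$, let $U(b)$ be the volume of $R_0(x)$ as a function of $b\in\mathbb R^m$. This function takes values in $[0,1]$ and is nonincreasing in each coordinate. Hence, whatever the other coordinates are,
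$$\int_{\mathbb R}\big(U(b)-U(b+2\gamma e_j)\big)\,db_j\le2\gamma .$$
Shifting one coordinate at a time gives
$$\mathbb E\,\mathrm{Vol}\big(R_0(x)\setminus R_{2\gamma}(x)\big)\le2m\gamma/\sigma.$$
So this volume is at most $\varepsilon V$ for all $x\in S$, except with probability at most $2m\gamma/(\sigma\varepsilon V^2)\le\delta/16$.

Around any seed, consider the sup-norm ball of radius $\rho/(2L)$ in $\mathcal X$. It is convex, has volume at least $V$, and has all scores at least $\rho/2>2\gamma$. It also contains some $x\in S$. The points $x$ and $x_0$ thus have the same components $R_0$ and $R_{2\gamma}$, which proves statement 2. ∎

**Proof of Theorem 4.1.** Condition on the events of Lemmas B.2 and D.1. Condition also on $|g_j|>\eta_0$ at all nodes for all $j$, which fails with probability at most $2mN_2\eta_0/\sigma=\delta/8$. Some member of $\mathcal N$ then gives the true verdict at every node, so the committee is never empty.

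*The reachable region is retained.* The verdict changes across each $I_t$, so some true score vanishes on it. Hence the true parameter $\theta$ belongs to every $\Theta_t$.

Scores vary by at most $\gamma$ on a cube, so every cube meeting $R_{2\gamma}(x_0)$ is clear for $\theta$. The cubes meeting a connected set form a face-connected family, because the cubes containing any one point do. Therefore
$$R_{2\gamma}(x_0)\subseteq G(\theta)\subseteq G_t\qquad\text{for all }t.\tag{5}$$
In particular, the center of $Q_0$ is valid and every step of the algorithm is well defined.

*Rounds and calls.* The path of round $t$ lies in $\theta_t$-clear cubes, so the pairs $(I_t,\theta_t)$ satisfy the hypotheses of Theorem C.2. Fewer than $T$ rounds contain a rejection, and the algorithm stops within $T$ rounds.

Each pair of calls in Step 5 either finishes a round or halves the committee. The total number of calls is at most
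$$1+TM+2T+2\log_2|\mathcal N|,$$
which is $O(mD^2(d^2+1/\varepsilon)\Lambda)$ by (1).

*Validity.* If more than an $\varepsilon/2$ fraction of the centers in $G_t$ are invalid, the algorithm stops in that round with probability at most $e^{-\varepsilon M/2}\le\delta/(8T)$. So, except with probability $\delta/8$, at most an $\varepsilon/2$ fraction of the centers in the returned set $G$ are invalid.

A cube with a valid center and an invalid point contains a zero of some score. It therefore lies in the set of Lemma D.1(1). Since $\mathrm{Vol}(G)\ge V$ by (5), we obtain $\mathrm{Vol}(G\setminus\Omega^*)\le\varepsilon\,\mathrm{Vol}(G)$.

*Coverage.* It follows that $1/\mathrm{Vol}(G)\ge(1-\varepsilon)/\mathrm{Vol}(\Omega^*)=\tau$. So the generable set contains $G$. By (5) and Lemma D.1(2), it misses at most an $\varepsilon$ fraction of $R$.

The failure probabilities sum to at most $3\delta/4$. ∎

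**Proof of Corollary 4.2.** In Step 3, verify only the center in $G_t$ with the largest reward, and return it if it is valid. The bound on rounds is unchanged, and $M$ is replaced by $1$. By (5), each point of $R_{2\gamma}(x_0)$ is within $1/q\le\varepsilon$ of a center in $G_t$. Lemma D.1(2) finishes the proof. ∎

## Appendix E. Lower Bounds and the Dichotomy

Designs are written $(s,t)\in[0,1]^2$. We describe features and scores before normalization. Rescaling them to meet the norm bounds changes $L,\sigma,\rho$ by factors polynomial in $m,D$ in E.1–E.3, and by constants in E.4. The seed is always $(0,0)$.

### E.1 A comb with hidden open columns

Divide the square into $K\nu$ equal vertical columns, forming $K$ groups of $\nu$. Give each column a label $a\in\mathbb R^{D-2}$, and let $a(s)$ be the label of the column containing $s$.

Let $\Delta(s)\in[0,\frac12]$ be the distance from $s$ to the nearest column border, measured in column widths. Put $t_0=1/(1000K\nu)$. With $\mathrm{clip}$ denoting truncation to $[0,1]$, define
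$$\chi(s)=\mathrm{clip}(4\Delta(s)),\qquad c(t)=\mathrm{clip}(t/t_0-1),\qquad \Gamma(s,t)=\max\big\{\Delta(s)-\tfrac14,\ \tfrac14(1-t/t_0)\big\}.$$
The representation is
$$\phi(s,t)=\big(\chi(s)a(s),\ c(t),\ \Gamma(s,t)\big).$$
It is continuous, and piecewise linear along axis-parallel lines. After normalization, it satisfies Assumption 2.1 with $L=O(K\nu)$.

The rule is the conjunction. One test, the *gate*, has score $\Gamma-\xi_0$, where $\xi_0\in[0,0.01]$ is revealed to the learner. Every other test has score $E_j(\chi(s)a(s))-c(t)$. Here $E_j$ is an affine function that is positive at all labels and at least $\frac12$ at the origin.

These tests all pass when $t\le t_0$. When $t>t_0$, passing the gate forces $\chi=1$. So a design is valid exactly when it passes the gate and $c(t)$ is below the *level* $\min_jE_j(a)$ of its column. A column is *open* if its level exceeds $1$.

Each valid point is joined vertically to the bottom edge, which is entirely valid. Hence $R=\Omega^*$. Above height $2t_0$, the valid set consists of one rectangle in each open column. These rectangles are congruent and have width at least $0.4/(K\nu)$.

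**Lemma E.1.** Suppose each group has exactly one open column, chosen uniformly and independently. Suppose there is a table of levels such that the table and $\xi_0$ are jointly independent of these choices, and, with probability at least $0.99$, the table gives the level of every column that is not open. Then $\frac1{10}$-expansion over $R$ with probability at least $2/3$ requires at least $K(\nu/40-1)$ calls.

*Proof.* A $\frac1{10}$-expansion is at least $0.9$ times the uniform density on a $0.9$ fraction of $\Omega^*$. It is therefore within total variation $0.19$ of that density. The strip $t\le2t_0$ holds less than $0.01$ of the valid volume. So the output's distribution over columns is within $\ell_1$ distance $0.4$ of the uniform distribution on open columns.

In each group, guess the column with the most mass. A wrong guess contributes at least $1/K$ to the $\ell_1$ distance. On success, at least $0.6K$ guesses are therefore right.

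Suppose the algorithm makes at most $Q$ calls. Answer its queries from the table, except in open columns. In this modified game, the expected number of right guesses is at least $(2/3-0.01)\,0.6K\ge0.39K$.

Count the guesses as $K$ further queries, and fix the table, $\xi_0$ and the algorithm's randomness. For one group, fix also the open columns of all other groups. Until this group's open column is queried, the run agrees with the run in which the group has none. So the open column is among the first $\lfloor\nu/10\rfloor$ distinct columns queried in the group with probability at most $1/10$.

At most $10(Q+K)/\nu$ groups receive more than $\nu/10$ queries. Hence
$$0.39K\le K/10+10(Q+K)/\nu,$$
which gives the bound. ∎

### E.2 Proof of Theorem 5.1

Let $K=\lfloor(m-1)/3\rfloor$, $k=D-4$, $\nu=\binom k2$ and $\sigma_0=1/(200KD)$. The columns of group $i$ have labels $(z,i,i^2)$, where $z\in\{0,1\}^k$ has exactly two ones.

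Independently for each group $i$, draw a uniform pair $\{p,p'\}\subseteq[k]$, a vector $\mu$ uniform on $[0.1,0.4]^k$, and $\xi_1,\xi_2,\xi_3$ uniform on $[0,\sigma_0]$. Give the group three tests,
$$E_j(z,y_1,y_2)=\langle\mu,z\rangle+\xi_j+\pi_j(z)+(y_2-2iy_1+i^2),$$
where
$$\pi_1=1-z_p+z_{p'},\qquad\pi_2=1+z_p-z_{p'},\qquad\pi_3=z_p+z_{p'} .$$
Draw $\xi_0$ uniformly from $[0,\sigma_0]$ as well. Any remaining tests have zero weights and cutoffs uniform on $[-1,-\frac12]$, so they always pass.

The pairs and the vectors $\mu$ affect only the weights, while the $\xi$'s affect only the cutoffs. Thus Assumption 2.2 holds for every choice of weights, and $L,1/\sigma,1/\rho\le\mathrm{poly}(m,D)$. An algorithm that succeeds for each choice also succeeds on average.

On the labels of group $i'$, the last term of $E_j$ equals $(i'-i)^2$. So these three functions exceed $1$ on all other groups. Within group $i$, all three $\pi_j$ equal $1$ at $z=e_p+e_{p'}$, and that column is open.

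At every other $z$, exactly one $\pi_j$ is zero and the others are at least $1$. Checking the three cases, and using $\sum_lz_l=2$, shows that the level is $\langle\mu',z\rangle<1$, where
$$\mu'=\mu+\tfrac12\xi_3\mathbf 1+(\xi_1-\xi_3)e_p+(\xi_2-\xi_3)e_{p'} .$$

Condition on the pairs and all the $\xi$'s. Then $\mu'$ is a uniform vector shifted by at most $(k/2+2)\sigma_0$ in $\ell_1$. Its law is within total variation $(k/2+2)\sigma_0/0.3\le2D\sigma_0$ of the unshifted law. Over all groups, the distance is at most $2KD\sigma_0=0.01$.

A maximal coupling with unshifted vectors gives the table required by Lemma E.1. For $D\ge20$ we have $\nu\ge120$, so the number of calls is at least $K\nu/60=\Omega(mD^2)$. ∎

### E.3 Proof of Theorem 5.2

Take $K=1$ and $\xi_0=0$, and use all labels $z\in\{0,1\}^{m-1}$. Draw $z^*$ uniformly from these labels. Set $E_j(z)=\frac12+z_j$ if $z_j^*=1$, and $E_j(z)=\frac32-z_j$ otherwise.

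Column $z^*$ has level $\frac32$, and every other column has level exactly $\frac12$. Apply Lemma E.1 with the constant table. ∎

### E.4 Proof of Theorem 5.3

**Part 1.** Two facts hold almost surely.

- No two scores vanish at the same point of a line segment with rational endpoints. Indeed, the image of such a segment under $(f_j,f_k)$ has area zero, and $(b_j,b_k)$ has a density.
- No $b_j$ is the value of $f_j$ at a local minimum, since there are only countably many such values.

Suppose a point $x\in\partial R$ had a convex open neighborhood contained in $\Omega^*$. Some score vanishes at $x$. By the second fact, that score is negative at a rational point of the neighborhood.

Join this point by a line segment to a rational point of $R$ in the neighborhood. Starting from the end in $R$, consider the first point where a score vanishes. By the first fact, exactly one test fails there. That test has a veto, so the point is invalid, a contradiction.

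Thus $\partial R$ does not meet the interior of $\Omega^*$. Since $R$ is open, connected and valid, $R^\sharp=R$.

**Part 2.** Let $F(\mathbf 1-e_k)=1$. Since $F$ depends on input $k$, there is a pattern $y$ with $F(y)=1$ and $F(y\oplus e_k)=0$. The set $J=\{j\ne k:y_j=0\}$ is nonempty, because both $\mathbf 1$ and $\mathbf 1-e_k$ are accepted.

Let $t_0=1/(1000\nu)$ and $\sigma_0=1/(1600\nu^3)$. Define piecewise linear functions $a$ and $c$, constant after $3t_0$, by these values:

| $t$ | $0$ | $t_0$ | $2t_0$ | $3t_0$ |
|---|---|---|---|---|
| $a(t)$ | $1$ | $2y_k-1$ | $2y_k-1$ | $1-2y_k$ |
| $c(t)$ | $2$ | $2$ | $0$ | $0$ |

Use the representation $\phi=(1,s,s^2,a(t),c(t))$. Let $s^*$ be the center of a uniformly chosen one of $\nu$ equal columns. Draw $\omega$ uniformly from $[1/(16\nu^2),1/(8\nu^2)]$, and draw independent $\xi_j$ uniformly from $[0,\sigma_0]$. The scores are
$$g_k=a(t)+\xi_k,\qquad g_j=c(t)+\omega-(s-s^*)^2+\xi_j\quad(j\in J),\qquad g_j=1+\xi_j\quad\text{otherwise}.$$
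The pair $(s^*,\omega)$ determines the weights, and the cutoffs are $-\xi_j$. So both assumptions hold.

*Queries rarely carry information.* Fix the $\xi_j$. For $t\le t_0$, the pattern of outcomes is $\mathbf 1$ or $\mathbf 1-e_k$, and the design is valid.

For $t_0\le t\le2t_0$, the pattern is $\mathbf 1$, $\mathbf 1-e_k$ or $y$ whenever the tests in $J$ agree. The design is then valid too. These tests can disagree only if $c(t)+\omega-(s-s^*)^2\in[-\sigma_0,0]$. For a fixed design, this has probability at most $16\nu^2\sigma_0\le1/\nu$.

For $t\ge2t_0$, all tests in $J$ fail outside the column of $s^*$. There the verdict depends only on $t$.

So each design has a default verdict, independent of $(s^*,\omega)$, that is correct with probability at least $1-2/\nu$. Compare the true run with the run on default verdicts. An algorithm making $Q$ calls names the column of $s^*$ with probability at most $(2Q+1)/\nu$.

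*An expansion names the column.* The open strip $S=\{(s,t):(s-s^*)^2<\omega\}$ is valid. It is joined to the seed through the valid region $t<t_0$, so $S\subseteq R^\sharp$.

Above height $3t_0$, a design that fails all tests in $J$ has pattern $y\oplus e_k$ and is invalid. Hence
$$\mathrm{Vol}(\Omega^*)\le3t_0+2\sqrt{\omega+\sigma_0}\le1.02\,\mathrm{Vol}(S).$$
A $\frac1{10}$-expansion over $R^\sharp$ therefore gives $S$ mass at least $0.9\,(1/1.02-0.1)>\frac12$, which identifies the column. Success with probability $2/3$ forces $(2Q+1)/\nu\ge2/3$, and so $Q\ge\nu/3-1$. ∎
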